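# On the number of inner iterations in block two-stage relaxation methods for positive definite systems of mildly nonlinear equations

Claude

*Autonomous unpublished manuscript*

## Introduction

We are concerned with the iterative solution of

$$Ax=G(x),\tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $G$ is a gradient mapping subject to the one-sided bounds (4) below.

Bai [1] developed two-stage methods for mildly nonlinear systems. Block and asynchronous versions followed in Bai, Migallón, Penadés and Szyld [2] and in Evans and Bai [3]. Under the H-matrix hypotheses of these papers, any positive number of inner iterations gives convergence.

The componentwise recursion (3) of [3] has a feature that its matrix form (5) lacks: the inner loop refreshes only the lower triangular term. It therefore replaces the triangular solve of a relaxation sweep by Jacobi steps. For positive definite linear systems the exact SOR sweep converges in every ordering. This suggests the question: *how many inner iterations are needed to retain that guarantee?*

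Nichols [4] showed that a two-stage method with convergent splittings converges once the number of inner iterations is large enough. The positive definite theory of Migallón and Penadés [5] needs a Hermitian outer splitting, which a triangular splitting is not. Thomas et al. [6] implemented the linear method on GPUs and observed failures on positive definite matrices; [7] relates the behaviour of such inner iterations to non-normality and reordering. Oswald [8] bounded the norm of the triangular part of $A$, and Oswald and Zhou [9] showed that some ordering makes this bound independent of $n$. Those norm bounds exceed one, so they give no decay of powers. We know of no earlier sharp count.

Let $A$ have $N\times N$ blocks and block diagonal $D$. For $0\le\mu<1<\lambda$, let $\mathcal S(\mu,\lambda)$ consist of the partitioned positive definite matrices for which the spectrum of $D^{-1}A$ lies in $[\mu,\lambda]$. We treat the synchronous method with one splitting and a fixed relaxation parameter $\omega$. The worst-case number of inner iterations beyond which convergence is guaranteed is as follows.

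| Ordering of the blocks | Class | Inner iterations |
|---|---|---|
| prescribed | $\mathcal S(\mu,\lambda)$ | $(c+o(1))N$ |
| random, drawn once (with probability tending to 1) | $\mathcal S(\mu,\lambda)$ | $(c+o(1))\log n/\log\log n$ |
| best, block sizes unrestricted | $\mathcal S(\mu,\lambda)$ | $(c+o(1))\log n/\log\log n$ |
| best, block sizes bounded | $\mathcal S(0,\lambda)$ | $\Theta(\lambda)$ |
| redrawn at each outer step (mean-square convergence) | $\mathcal S(0,\lambda)$ | $\Theta(\lambda)$ |

In the first three rows $\mu$ and $\lambda$ are fixed, and $c=c(\omega,\mu,\lambda)\in(0,1]$ is one and the same constant, given in (6). It is positive however well conditioned the class is. For Gauss–Seidel on $\mathcal S(0,2)$ it is about $0.599$.

The next section describes the method. The third section collects the lemmas, and the last proves the convergence and divergence theorems.

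## Establishment of the method

For an ordering $\sigma$ of the blocks, put $L_{ij}=-A_{ij}$ if $j$ precedes $i$, and $L_{ij}=0$ otherwise. Then $A=D-L-L^T$.

THE BLOCK TWO-STAGE SOR METHOD. From $x^{p,0}=x^p$ compute

$$x^{p,k+1}=\omega D^{-1}\big(Lx^{p,k}+L^Tx^p+G(x^p)\big)+(1-\omega)x^p,\qquad k=0,\dots,s(p)-1,\tag{2}$$

and set $x^{p+1}=x^{p,s(p)}$.

This is recursion (3) of [3] with one processor, no delays, $B_1=A$ and $\gamma_\ell=\omega_\ell=\omega$. It includes:

(a) the relaxed block Jacobi method, for $s(p)=1$;

(b) the block SOR method, for $s(p)\ge N$;

(c) the two-stage Gauss–Seidel method of [6], for $\omega=1$.

After the change of variables $x\mapsto D^{1/2}x$ we may assume $D=I$, and we do so in all proofs. Then

$$x^{p+1}=x^p+\sum_{k=1}^{s(p)}\omega^kL^{k-1}\big(G(x^p)-Ax^p\big).\tag{3}$$

For constant $G$ and $s(p)=s$, the iteration matrix is $T_s=I-\sum_{k=1}^s\omega^kL^{k-1}A$.

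Throughout, fix $\beta\ge0$ and $0<\omega<2/(1+\beta)$. Call $G$ *admissible* if $G=\nabla\Phi$ for a $C^1$ function $\Phi$ and, for some $\theta<1$ and all $x,y$,

$$-\beta\|x-y\|_D^2\le (G(x)-G(y))^T(x-y)\le\theta\|x-y\|_A^2.\tag{4}$$

Constant mappings are admissible. So are those whose $i$th entry is a nonincreasing function of $x_i$ with Lipschitz constant at most $\beta\lambda_{\min}(D)$. The energy $\mathcal E(x)=\frac12x^TAx-\Phi(x)$ is strongly convex, and its minimizer $x^*$ is the unique solution of (1).

Let $s^*(A,\sigma)$ be the least $s\ge1$ such that $x^p\to x^*$ for every admissible $G$, every $x^0$ and every sequence $s(p)\ge s$. Define $s^*_{\rm sh}(A)$ likewise for the method that draws an independent uniform ordering at each outer step, with convergence in mean square. Note that $\rho(T_s)>1$ implies $s^*(A,\sigma)>s$.

## Preliminaries

Norms are Euclidean or spectral. For a random vector we write $\|y\|_*=(\mathbb E\|y\|^2)^{1/2}$. The coefficient of $w^m$ in $g$ is denoted by $[w^m]g$. We use three known results.

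**Lemma 1.**

(a) [10] *If $g$ is holomorphic near the numerical range $W(L)$, then $\|g(L)\|\le(1+\sqrt2)\max_{W(L)}|g|$.*

(b) [11, Theorem 6.1] *For each $\varepsilon>0$ there is $\nu$ such that the indices of any Hermitian matrix $H$ with zero diagonal can be split into $\nu$ classes whose principal submatrices have norm at most $\varepsilon\|H\|$.*

(c) [12, Theorems 1.3 and 1.4] *Let $X_j\succeq0$, $\sum X_j\preceq I$, $\operatorname{tr}X_j\le\varepsilon$ and $\nu\ge2$. The indices can be split into $\nu$ classes, over each of which $\|\sum X_j\|\le(\nu^{-1/2}+\varepsilon^{1/2})^2$.*

Part (c) is also due to M. Cohen. It is stated in [12] for $\sum X_j=I$; adding small rank-one terms gives the form above.

Since $L+L^T=I-A$, the set $W(L)$ lies in the closure of the strip

$$\Omega=\{z:1-\lambda<2\operatorname{Re}z<1-\mu\}.$$

Put $a=\pi/(\lambda-\mu)$ and $\vartheta=a(1-\mu)\in(0,\pi)$. The function $\phi$ below is holomorphic near $\overline\Omega$ and maps $\Omega$ conformally onto the unit disc, with inverse $f$:

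$$\phi(z)=\frac{\sin az}{\sin(\vartheta-az)},\qquad f(w)=\frac1{2ia}\log\frac{1+we^{i\vartheta}}{1+we^{-i\vartheta}}=\sum_{m\ge1}\frac{(-1)^{m-1}\sin m\vartheta}{am}w^m.\tag{5}$$

Define

$$\Psi(u)=\max\{-\log|\phi(z)|:z\in\Omega,\ \omega|z|=e^{-u}\},\qquad c=\inf_{u>0}\frac{\Psi(u)}u.\tag{6}$$

The function $\Psi$ is positive and continuous on $\mathbb R$, and $\Psi(u)=u+O(1)$ as $u\to\infty$. Hence $0<c\le1$.

The image under $f$ of the disc $|w|<e^{-\Psi(u)}$ is connected, contains $0$ and misses the circle $\omega|z|=e^{-u}$. Therefore

$$\max_{|w|=e^{-\Psi(u)}}\omega|f(w)|=e^{-u},\qquad \omega^k\big|[w^m]f^k\big|\le e^{m\Psi(u)-ku},\tag{7}$$

where the second statement is Cauchy's estimate.

**Lemma 2.** *$\Psi$ is differentiable. If $\mu=1-\rho$ and $\lambda=1+\rho$, then $\Psi(u)=\log\coth\big(\pi e^{-u}/(2\omega\rho)\big)$.*

*Proof.* Put $X=2a\operatorname{Re}z\in(\vartheta-\pi,\vartheta)$. Direct calculation gives

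$$|\phi(z)|^{-2}=1+\sin\vartheta\,\frac{\sin(\vartheta-X)}{|\sin az|^2}.$$

On the circle $|2az|=T$, the product formula for the sine shows that $|\sin az|^2$ is a constant multiple of $\prod_{j\ge1}(1-X^2/\xi_j^2)$, where $\xi_j=j\pi+T^2/(4j\pi)$. Thus the logarithm of the last quotient has second derivative in $X$ equal to

$$-\sum_{j\in\mathbb Z}(X-\vartheta-j\pi)^{-2}+\sum_{j\ge1}\big[(X-\xi_j)^{-2}+(X+\xi_j)^{-2}\big].$$

This is negative, because $X<\vartheta+(j-1)\pi<\xi_j$ and $-\xi_j<\vartheta-j\pi<X$ for $j\ge1$.

So the maximizer in (6) is unique up to conjugation. The function $-\log|\phi|$ is smooth near it and has the same radial derivative at conjugate points. Danskin's formula for the one-sided derivatives of a maximum now gives differentiability. In the symmetric case $\phi(z)=\tan az$, and symmetry forces $X=0$. ∎

The next lemma perturbs the classical energy identity for SOR.

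**Lemma 3.** *Let $\|A\|\le\lambda$, and let the ordering be fixed, or drawn independently from one distribution at each outer step. Suppose that $u>0$ and, for all vectors $x$ and all $k\ge0$,*

$$\|L^Tx\|_*\le b\|x\|,\qquad \omega^k\|L^kx\|_*\le Me^{-uk}\|x\|.$$

*There is $C=C(\omega,\beta,u)$ such that, for admissible $G$, the method converges linearly in mean square whenever all $s(p)\ge u^{-1}\log\big(CM(b+\lambda)^2\big)$.*

*Proof.* Fix the current iterate $x$ and put $r=G(x)-Ax$. By (3) the step is $h=y-v$, where

$$y=\omega(I-\omega L)^{-1}r,\qquad v=\omega\sum_{k\ge s}\omega^kL^kr.$$

Let $\kappa=2/\omega-1-\beta>0$ and $K=\omega^{-1}+b+\lambda+\beta$. Since $r=(\omega^{-1}I-L)y$, we have $2r^Ty-y^T(A+\beta I)y=\kappa\|y\|^2$. By (4),

$$2\big(\mathcal E(x)-\mathcal E(x+h)\big)\ge2r^Th-h^T(A+\beta I)h\ge\kappa\|y\|^2-2\|r\|\|v\|-K\big(2\|y\|\|v\|+\|v\|^2\big).$$

The identity $\|r\|^2=\mathbb E\,y^T(\omega^{-1}I-L^T)r$ gives $\|r\|\le K\|y\|_*$. Also $\|v\|_*\le\delta\|r\|$, with $\delta=\omega Me^{-us}/(1-e^{-u})$.

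For suitable $C$ we have $\delta K^2\le\min(1,\kappa/10)$, and hence

$$2\,\mathbb E\big(\mathcal E(x)-\mathcal E(x+h)\big)\ge(\kappa-4\delta K^2-\delta^2K^3)\|y\|_*^2\ge\frac{\kappa\|r\|^2}{2K^2}.$$

By strong convexity, $\|r\|^2\ge2(1-\theta)\lambda_{\min}(A)\big(\mathcal E(x)-\mathcal E(x^*)\big)$. The expected energy error therefore contracts by a fixed factor at each step. ∎

If $s\ge N$ then $v=0$, so the same argument gives $s^*(A,\sigma)\le N$.

**Lemma 4.** *Let $A\in\mathcal S(\mu,\lambda)$, $S=\phi(L)$, $u>0$ and $m_0\ge2$. If $\|S^m\|\le e^{-m(\Psi(u)+1)}$ for all $m\ge m_0$, then*

$$s^*(A,\sigma)\le m_0\Psi(u)/u+O(\log m_0),$$

*where the implied constant depends only on $\omega,\beta,\mu,\lambda,u$.*

*Proof.* Lemma 1(a) gives $\|S^m\|\le3$ for all $m$. As $L$ is nilpotent, $L^k=\sum_m([w^m]f^k)S^m$. By (7) and (5),

$$\omega^k\|L^k\|\le\big(3m_0e^{m_0\Psi(u)}+2\big)e^{-ku},\qquad\|L\|\le(3m_0+2)/a.$$

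Now apply Lemma 3. ∎

To estimate powers of $L$ in special orderings, let $B=(I+A)/2$, let $Q_j$ be the coordinate projector onto block $j$, and put $P_j=B^{1/2}Q_jB^{1/2}$. The $P_j$ are orthogonal projectors with $\sum P_j=B$, and $\frac12I\preceq B\preceq\lambda I$. Expanding the product in the order $\sigma$ gives

$$\Pi(z):=(I-zP_{\sigma(N)})\cdots(I-zP_{\sigma(1)})=I-zB^{1/2}(I-zL/2)^{-1}B^{1/2}.\tag{8}$$

The coefficient of $z^{k+1}$ is $-2^{-k}B^{1/2}L^kB^{1/2}$. By Cauchy's formula, if $R\ge1$ and $\|\Pi(z)x\|_*\le M\|x\|$ for all $x$ and all $|z|=2R$, then

$$\|L^kx\|_*\le MR^{-k}\|x\|\qquad(k\ge0).\tag{9}$$

**Lemma 5.** *If $\|A\|\le\lambda$ and $\sigma$ is uniformly random, then $\|L^kx\|_*\le e^{12\lambda R^2}R^{-k}\|x\|$ for all $R\ge1$, $k\ge0$ and $x$.*

*Proof.* Retain each block with probability $1/2$, independently of the others and of $\sigma$. Let $\Pi'$ be the product of the factors $I-2zP_j$ over the retained blocks, in the order $\sigma$. Then $\mathbb E(\Pi'\mid\sigma)=\Pi(z)$, so Jensen's inequality gives $\|\Pi(z)x\|_*\le\|\Pi'x\|_*$.

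We can generate the law of $\Pi'x$ as follows. Give each block an independent exponential clock of rate one. Start from $v_0=x$, apply $I-2zP_j$ when clock $j$ rings, and stop at time $\log2$. For $|z|\ge1$,

$$\|(I-2zP_j)v\|^2\le\|v\|^2+8|z|^2\|P_jv\|^2.$$

Summing over the blocks not yet used, much as in the analysis of the randomized Kaczmarz method [13], we obtain

$$\tfrac d{dt}\mathbb E\|v_t\|^2\le8\lambda|z|^2\,\mathbb E\|v_t\|^2.$$

Hence $\|\Pi(z)x\|_*\le e^{3\lambda|z|^2}\|x\|$, and (9) applies. ∎

## The global convergence theory

In Theorems 1 and 2 the numbers $\mu,\lambda,\omega,\beta$ are fixed.

**Theorem 1.** *The maximum of $s^*(A,\sigma)$ over all $A\in\mathcal S(\mu,\lambda)$ with $N\times N$ blocks and all $\sigma$ is $(c+o(1))N$.*

*Moreover, for each $\eta>0$ there is $q$ with the following property. For all large $N$, some circulant $A\in\mathcal S(\mu,\lambda)$ of order $N$, with $1\times1$ blocks and fewer than $2q$ nonzeros per row, satisfies $\rho(T_s)>1$ in the natural ordering for some $s\ge(c-\eta)N$.*

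*Proof.* Since $S^N=0$, Lemma 4 with $m_0=N$ and arbitrary $u>0$ gives the upper bound.

For the lower bound, let $f_q(w)=\sum_{m<q}(1-m/q)([w^m]f)w^m$. Let $Z$ be the cyclic shift of order $N\ge2q$, and put

$$A=I-f_q(Z)-f_q(Z^T).$$

On the unit circle $2\operatorname{Re}f$ is a step function with values $1-\lambda$ and $1-\mu$. Step functions are the classical source of large triangular truncations. The Fejér mean $2\operatorname{Re}f_q$ lies strictly between the two values. Hence $A$ has unit diagonal and spectrum in $(\mu,\lambda)$.

*A trace identity.* For $k>q$ we claim that

$$\operatorname{tr}(T_k-T_{k-1})=\omega^k\operatorname{tr}(L^{k-1}L^T)=\omega^k\frac Nk[w^N]f_q^k=:\alpha_k.\tag{10}$$

The first equality holds because positive powers of $L$ have trace zero. The middle trace is the sum, over $i_1<\dots<i_k$, of the cyclic products of entries of $I-A$. The $k$ cyclic gaps sum to $N$, so each gap $m$ is at most $N-q$. The corresponding entry is therefore $[w^m]f_q$. Counting subsets with a marked element gives the factor $N/k$.

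We use the last formula in (10) to define $\alpha_k$ for all $1\le k\le N$. It suffices to find $k$ near $cN$ with $|\alpha_k|>2N$, since then $T_k$ or $T_{k-1}$ has spectral radius greater than one. We locate such a $k$ by exponential tilting, as in the Gärtner–Ellis theorem.

*Choice of parameters.* Fix $0<t<c$. The function $\Psi(u)-tu$ tends to $+\infty$ as $u\to\pm\infty$. At a minimizer $u_0$, Lemma 2 gives $\Psi'(u_0)=t$. The minimum value $\Gamma$ is positive: use $\Psi>0$ if $u_0\le0$, and $\Psi(u_0)\ge cu_0$ otherwise.

Take any $\delta\in(0,t)$ with $\delta|u_0|<\Gamma/2$. Then choose $h>0$ and $\varepsilon>0$ such that

$$\Psi(u_0\pm h)\le\Psi(u_0)\pm th+\delta h/2,\qquad\varepsilon<\min(\delta h/4,\Gamma/2).$$

*Indices far from $tN$.* The polynomials $f_q$ converge to $f$ locally uniformly in the disc. By (7), for large $q$ and $u=u_0\pm h$, we have $\omega|f_q|\le e^{-u}$ on $|w|=e^{-\Psi(u)-\varepsilon}$. Thus $|\alpha_k|e^{ku}\le Ne^{N(\Psi(u)+\varepsilon)}$. Using $u_0-h$ for small $k$ and $u_0+h$ for large $k$ gives

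$$|\alpha_k|e^{ku_0}\le Ne^{N(\Psi(u_0)-\delta h/4)}\qquad\text{if }|k-tN|\ge\delta N.\tag{11}$$

*The full sum.* Let $z_0$ be a maximizer in (6) for $u_0$, and factor $1-f_q(w)/z_0=\prod_j(1-w/w_j)$. Comparing the coefficients of $w^N$ in the logarithms gives

$$\sum_{k=1}^N\alpha_k(\omega z_0)^{-k}=\sum_jw_j^{-N}.$$

Since $f$ is univalent, Hurwitz's theorem shows that for large $q$ there is exactly one root of least modulus, counted with multiplicity. It tends to $\phi(z_0)$ as $q\to\infty$, so we can fix $q$ such that its modulus is at most $e^{-\Psi(u_0)+\varepsilon}$. For large $N$ it follows that

$$\sum_k|\alpha_k|e^{ku_0}\ge\tfrac12e^{N(\Psi(u_0)-\varepsilon)}.$$

The terms in (11) are negligible in this sum. So some $k$ with $|k-tN|<\delta N$ satisfies

$$|\alpha_k|\ge\frac1{4N}e^{N(\Gamma-\delta|u_0|-\varepsilon)}>2N.$$

For large $N$ this $k$ exceeds $q$, so (10) applies. Taking $t$ close to $c$ and $\delta$ small completes the proof. ∎

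The next theorem says that $n$ randomly ordered unknowns behave like $\log n/\log\log n$ unknowns in the worst order.

**Theorem 2.** *Put $\ell=\log n/\log\log n$, and fix $\eta>0$. As $n\to\infty$:*

(a) *for a uniformly random ordering, $s^*(A,\sigma)\le(c+\eta)\ell$ with probability tending to one, uniformly over all $A\in\mathcal S(\mu,\lambda)$ of order $n$ and all block sizes;*

(b) *for some $A\in\mathcal S(\mu,\lambda)$ of order $n$ with $1\times1$ blocks, $s^*(A,\sigma)\ge(c-\eta)\ell$ with probability tending to one;*

(c) *for some $A\in\mathcal S(\mu,\lambda)$ of order $n$, with blocks of unrestricted size, $s^*(A,\sigma)\ge(c-\eta)\ell$ for every ordering.*

*Proof.* (a) Take $R=\sqrt\ell$. Bounding the spectral norm by the Frobenius norm, Lemma 5 gives $\mathbb E\|L^k\|\le\sqrt n\,e^{12\lambda\ell}R^{-k}$. By Markov's inequality, with probability at least $1-2e^{-\lambda\ell}$,

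$$\sum_{k\ge0}(R/2)^k\|L^k\|\le H:=\sqrt n\,e^{13\lambda\ell}=R^{(1+o(1))\ell}.$$

For large $n$, $\phi$ is holomorphic on $|z|\le2/R$ and bounded there by $C/R$, with $C=C(\mu,\lambda)$. Cauchy's estimate gives $|[z^k]\phi^m|\le(C/R)^m(R/2)^k$. Therefore $\|S^m\|\le H(C/R)^m$ for all $m$.

Fix $\varepsilon>0$ and $u>0$, and let $m_0=\lceil(1+\varepsilon)\ell\rceil$. For large $n$ and all $m\ge m_0$,

$$\|S^m\|\le\big(CR^{-\varepsilon/(2+2\varepsilon)}\big)^m\le e^{-m(\Psi(u)+1)}.$$

Lemma 4 yields $s^*\le(1+\varepsilon+o(1))\ell\,\Psi(u)/u$. Now choose $\varepsilon$ small and $\Psi(u)/u$ close to $c$.

(b) Let $m=\lfloor(1-\varepsilon)\ell\rfloor$, so that $m!\le n^{1-\varepsilon}$. Let $A_m$ be the circulant of order $m$ from Theorem 1, with $\rho(T_s)>1$ for some $s\ge(c-\varepsilon)m$. Take for $A$ the direct sum of $\lfloor n/m\rfloor$ copies of $A_m$ and an identity matrix.

The orderings induced on the copies are independent and uniform. Except with probability at most $\exp(-\lfloor n/m\rfloor/m!)\to0$, one copy is in its natural order. The iteration matrix is the direct sum of those of the copies, so it too has spectral radius greater than one.

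(c) Form the direct sum of the $m!$ symmetric permutations of $A_m$. Let block $j$ consist of the $j$th unknown of every summand. The diagonal blocks are then identities. Add decoupled unknowns to one block to reach order $n\ge m\cdot m!$. Every ordering of the $m$ blocks puts one summand in its natural order, and we conclude as in (b). ∎

The dependence on the dimension disappears if the ordering is redrawn, or if it is well chosen and the blocks are small.

**Theorem 3.** *Let $A\in\mathcal S(0,\lambda)$.*

(a) *For arbitrary block sizes, $s^*_{\rm sh}(A)\le C(\omega,\beta)\,\lambda$.*

(b) *If all blocks have size at most $d$, then some ordering satisfies $s^*(A,\sigma)\le C(\omega,\beta,d)\,\lambda$.*

(c) *For some $A\in\mathcal S(0,\lambda)$ with $1\times1$ blocks, both $s^*_{\rm sh}(A)$ and $\min_\sigma s^*(A,\sigma)$ exceed $\omega\lfloor\lambda\rfloor/5$.*

*Proof.* (a) The matrices $L$ and $L^T$ have the same distribution, and $\omega/4<1/2$. Use Lemma 5 with $R=4$, and then Lemma 3 with $u=\log2$ and $M=b=e^{192\lambda}$.

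(b) Let $J$ be symmetric, with blocks of size at most $d$ and zero diagonal blocks. Pad the blocks with zeros to size $d$. Each of the $d^2$ positions within a block defines a scalar matrix with zero diagonal and norm at most $\|J\|$. Apply Lemma 1(b), with $\varepsilon=1/(4d^2)$, to the Hermitian real and imaginary parts of these matrices, and take a common refinement. This splits the blocks into at most $\nu_d$ classes $\mathcal C$, with $\nu_d$ depending only on $d$, such that

$$\|J_{\mathcal C}\|\le\tfrac12\|J\|.\tag{12}$$

Order the classes consecutively, and repeat the construction within each class. The part of the triangular truncation lying between different classes has norm at most $\nu_d\|J\|$. By induction on the number of blocks, the whole truncation has norm at most $2\nu_d\|J\|$. This recursion is Kashin's argument in [9, Theorem 3].

Now apply Lemma 1(c) to $X_j=A^{1/2}Q_jA^{1/2}/\lambda$, with $\lceil\lambda\rceil$ classes. Each class has $\|A_{\mathcal C}\|\le(1+\sqrt d)^2$, and so $\|I-A_{\mathcal C}\|\le4d$. Refine the classes $\lceil\log_2(64d\nu_d)\rceil$ times by (12). We obtain $\nu\le C(d)\lambda$ classes with $\|I-A_{\mathcal C}\|\le1/(16\nu_d)$. Order each by the recursion above, so that $\|L_{\mathcal C}\|\le1/8$ and $\|B_{\mathcal C}\|\le9/8$. List the classes one after another.

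The factors of (8) belonging to one class have product

$$I-zB^{1/2}Q_{\mathcal C}(I-zL_{\mathcal C}/2)^{-1}Q_{\mathcal C}B^{1/2},\qquad Q_{\mathcal C}=\sum_{j\in\mathcal C}Q_j.$$

For $|z|=8$ its norm is at most $1+8\cdot\frac98\cdot2=19$. Thus (9) gives $\|L^k\|\le19^\nu4^{-k}$. Lemma 3 applies with $u=\log2$ and $M=b=19^\nu$.

(c) Let $m=\lfloor\lambda\rfloor$ and $s=\lfloor\omega m/5\rfloor$; we may assume $s\ge1$. Take $A=\delta I+(1-\delta)\mathbf1\mathbf1^T$ of order $m$, a standard hard example for cyclic methods [14]. At $\delta=0$, every ordering gives

$$\mathbf1^TT_s=\tau\mathbf1^T,\qquad\tau=\sum_{k=0}^s(-\omega)^k\binom mk.$$

The terms alternate in sign and grow in modulus by factors of at least $3$, so $|\tau|\ge2$. By continuity, for small $\delta>0$, each $T_s$ and also $\mathbb ET_s$ have spectral radius greater than one. With $G=0$ and redrawn orderings, $\mathbb Ex^p=(\mathbb ET_s)^px^0$, so mean-square convergence fails as well. ∎

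The constant in Theorem 3(b) must grow with $d$. For fixed $\lambda$, the construction in Theorem 2(c) forces growth of order at least $\log d/\log\log d$. We have not determined the exact growth.

We finish with the case of matrices whose block Jacobi iteration has spectral radius at most one.

**Theorem 4.** *Let $\omega=1$, $\beta<1$ and $0<\rho\le1$. Consider the positive definite matrices with $\rho(I-D^{-1}A)\le\rho$, and put*

$$c_\rho=\inf_{0<t<1}\frac{\log\coth\big(\pi t/(2\rho)\big)}{\log(1/t)}>0.$$

*For the block two-stage Gauss–Seidel method:*

(a) *the worst-case value of $s^*$ is $(c_\rho+o(1))N$ in a prescribed ordering, and $(c_\rho+o(1))\log n/\log\log n$, with probability tending to one, in a random ordering;*

(b) *for each $\eta>0$ and all large $N$ there is a linear system of order $N$ in this class, with $O_{\eta,\rho}(1)$ nonzeros per row, for which the method converges with $s=1$ and with $s\ge N$, but diverges with some $s\ge(c_\rho-\eta)N$;*

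(c) *if the ordering is redrawn at each outer step, a number of inner iterations depending only on $\beta$ suffices for mean-square convergence.*

*Proof.* Apply Theorems 1–3 to $\mathcal S(1-\rho,1+\rho)$, and evaluate (6) by Lemma 2. In (b), the Jacobi method converges because the circulants of Theorem 1 have spectrum in $(0,2)$. ∎

Numerically, $c_1\approx0.599$ and $c_{1/2}\approx0.058$.
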